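# Function recovery from an arbitrary sampling measure: matching density conditions and the limits of least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P\subseteq L^2_\varrho(D)$ be an $n$-dimensional subspace and $\mu\ll\varrho$ a known sampling measure, such as one dictated by evaluation costs. We ask how many exact i.i.d. samples from $\mu$ are needed to recover a fixed function with an error comparable to its best approximation error in $\mathcal P$. The answer is a density condition of Landau type. If $N(E)$ dimensions of $\mathcal P$ are concentrated on a set $E$, then any estimator needs order $N(E)$ samples in $E$ on average. We prove that this is also sufficient, up to constants, an arbitrarily small change in the quasi-optimality factor and a fixed relative tolerance in the error. With high probability, no tolerance is needed once every $E$ receives order $N(E)\log(2N(E))$ samples. For least squares with weight $\mathrm d\varrho/\mathrm d\mu$, we show that Adcock's Christoffel–Remez condition is necessary for stability, up to constants and a logarithm. The two conditions can differ greatly. In one family of examples, order $n\log n$ samples suffice, while least squares needs order $n^2\log n$ with any weights. Finally, for polynomials on lower sets in fixed dimension and densities $\prod_j(1-x_j^2)^\beta$, $\beta>-1/2$, we find the sample complexity up to constants with a tolerance, and up to a $\log\log n$ factor without one.

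## 1 Introduction

Suppose that a function $f:D\to\mathbb C$ is to be approximated from an $n$-dimensional space $\mathcal P$, using its values at $m$ points drawn independently from a measure $\mu$. If $\mu$ can be chosen freely, then weighted least squares gives a quasi-best approximation with $m$ of order $n\log n$ [7].

Often $\mu$ cannot be chosen freely. The standard theory [6, 7] then asks that $m$ exceed the supremum of a weighted Christoffel function, times $\log n$. This supremum may be large, or infinite, because of a region that has no real bearing on the problem. In this paper we identify the quantity that does govern the number of samples, for every $\mathcal P$ and $\mu$.

### 1.1 Recovery with a prescribed sampling measure

Our starting point is Adcock's study [1] of recovery when an evaluation at $x$ costs $c(x)$. There one deliberately undersamples the expensive part of $D$. The first question posed in [1] is how large the expected cost

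$$C_{\mathsf{exp}}=m\int_Dc\,\mathrm d\mu$$

must be for a given $\mu$ to yield a quasi-best approximation. For fixed $\mu$, this is a question about $m$.

A sufficient condition is given in [1]. It asks for a subdomain $\Omega$ on which the Christoffel function is small, and from which all of $\mathcal P$ can be stably extrapolated. We show that this condition essentially characterizes the stability of weighted least squares. It does not characterize recovery. For that, one has to count how many dimensions of $\mathcal P$ fail to extrapolate from each subdomain.

### 1.2 Setup

Throughout, $\varrho$ is a probability measure on $D$ and all sets are measurable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_\varrho(D)$, and set $\|f\|_\Omega=\|f\mathbb I_\Omega\|$. The space $\mathcal P\subseteq L^2_\varrho(D)$ has dimension $n\ge1$, $\Pi$ is the orthogonal projection onto it, and $f_n=\Pi f$. The sampling measure $\mu$ is a probability measure with density $v=\mathrm d\mu/\mathrm d\varrho$, which may vanish, and $w=1/v$.

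The points $x_1,\dots,x_m$ are i.i.d. with law $\mu$, and the values $f(x_i)$ are exact. An *estimator* $\hat f\in L^2_\varrho(D)$ is any measurable function of the points, the values and some independent auxiliary randomness. It may depend on $\mathcal P$, $\varrho$ and $\mu$. It is *linear* if it is linear in the values.

We use two guarantees. The first has a *factor* $R$ and a *tolerance* $\delta$:

$$\mathbb E\|f-\hat f\|^2\le R^2\|f-f_n\|^2+\delta\|f\|^2,\qquad\forall f\in L^2_\varrho(D).\tag{1}$$

The second has no tolerance. It asks for an event $\mathcal A$, determined by the points and the auxiliary randomness, such that

$$\mathbb P(\mathcal A)\ge1-\epsilon,\qquad\mathbb E\big(\|f-\hat f\|^2\,\mathbb I_{\mathcal A}\big)\le R^2\|f-f_n\|^2,\qquad\forall f\in L^2_\varrho(D).\tag{2}$$

Setting $\hat f=0$ outside $\mathcal A$ turns (2) into (1) with $\delta=\epsilon$. Markov's inequality turns (2) into a bound in probability, as used in [1].

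For $R>1$ and $E\subseteq D$, the *local dimension* $N_R(E)$ is the largest dimension of a subspace $V\subseteq\mathcal P$ such that

$$\|p\|\ge R\,\|p\|_{D\setminus E},\qquad\forall p\in V.\tag{3}$$

The *density constant* of $\mu$ is

$$\mathcal L_R=\sup\left\{\frac{N_R(E)}{\mu(E)}:N_R(E)\ge1\right\}\in[n,\infty].$$

Thus $m\ge\mathcal L_R$ means that every set receives, on average, at least as many samples as its local dimension.

### 1.3 Motivations and related work

The idea of bounding the number of samples in a set by counting the functions concentrated on it is due to Landau [13], who used it for bandlimited functions. Our lower bound adapts that idea. The main point of this paper is that, for random samples, it has a converse in every finite-dimensional space.

Earlier sufficient conditions use the Christoffel function [1, 6, 7], or small-ball and moment assumptions [12, 18]. Necessary conditions for stable approximation by univariate polynomials are found in [3] for deterministic points and in [23] for random ones. Chen and Price [4] construct particular spaces and measures for which the Christoffel bound is sharp. When the points can be designed, the logarithm can be removed [4, 8]. See [15] for a recent survey. We are not aware of an earlier two-sided estimate valid for every $\mathcal P$ and $\mu$.

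Our estimator repeatedly applies Monte Carlo integration to a residual, as in Wasilkowski and Woźniakowski [22] and Krieg [14]. It tests the residual against functions outside $\mathcal P$, as do Kaczmarz methods with a mismatched adjoint [17]. The new ingredient is the choice of these functions. Its proof follows the pattern of Edmonds' greedy description of the matroid polytope [10], with the cost functions of [1] acting as Lagrange multipliers.

In a bounded regression model, norm-constrained least squares is known to be inferior to nonlinear predictors [21]. Our separation is of a different kind. It covers all weights, and the better estimator is linear with values in $\mathcal P$.

### 1.4 Contributions and outline

After some background in §2, we prove the main results in §3. Let $m^*(R,\delta)$ be the least $m$ for which some estimator satisfies (1). Theorems 2 and 3 show that

$$\mathcal L_{R_+}\lesssim m^*(R,\delta)\lesssim\mathcal L_{R_-}\qquad\text{whenever }1<R_-<R<R_+,\quad0<\delta<1-R^2/R_+^2.\tag{4}$$

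The constants are explicit and depend only on $R$, $R_\pm$ and $\delta$. Theorem 3 also gives (2), with any factor larger than $R$, provided that

$$m\,\mu(E)\gtrsim N_R(E)\log\big(6N_R(E)/\epsilon\big)\qquad\text{for every }E\text{ with }N_R(E)\ge1.$$

This is the familiar $n\log n$ condition, imposed on each set with its own local dimension. The logarithm cannot be removed in general.

In §4 we turn to least squares. Theorem 4 shows that the condition of [1] is necessary for stability, up to constants and its logarithm. Theorem 5 gives examples in which least squares, with any weights, needs order $n$ times as many samples as our estimator. In §5 we compute $\mathcal L_R$, up to dimension-dependent constants, for multivariate polynomials. Open problems are listed in §6.

## 2 Background and main example

### 2.1 Christoffel functions and Remez constants

For $\Omega\subseteq D$, define the *Remez constant* and, when this is finite, the *Christoffel function* by

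$$\mathcal R(\Omega)=\sup_{0\ne p\in\mathcal P}\frac{\|p\|}{\|p\|_\Omega},\qquad\mathcal K_\Omega(x)=\sup_{0\ne p\in\mathcal P}\frac{|p(x)|^2}{\|p\|_\Omega^2}.$$

The function $\mathcal K_\Omega$ is the sum of the squared moduli of any basis of $\mathcal P$ that is orthonormal on $\Omega$. Writing $\mathcal K=\mathcal K_D$, we have $\int\mathcal K\,\mathrm d\varrho=n$ and $\mathcal K_\Omega\le\mathcal R(\Omega)^2\mathcal K$. If $v>0$ on $\Omega$, let $\kappa_w(\Omega)=\operatorname{ess\,sup}_\Omega w\mathcal K_\Omega$.

Weighted least squares minimizes $\|f-p\|_m$ over $p\in\mathcal P$, where

$$\|g\|_m^2=\frac1m\sum_{i=1}^mw(x_i)|g(x_i)|^2.$$

Its *stability constant* is $\alpha_0=\inf\{\|p\|_m:p\in\mathcal P,\ \|p\|=1\}$. The following result is contained in [1, Thm. 2] and the proof of [1, Lem. 1]. We use it only for comparison.

**Theorem 1 (Adcock).** *Suppose that $v>0$ on $\Omega$, $\mathcal R(\Omega)\le R$ and $m\ge8\kappa_w(\Omega)\log(3n/\epsilon)$. Then, for each $f$, with probability at least $1-\epsilon$ we have $\alpha_0\ge1/(2R)$ and the weighted least-squares estimator satisfies $\|f-\hat f\|\le(1+8R/\sqrt\epsilon)\|f-f_n\|$.*

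The standing assumption $1\in\mathcal P$ of [1] is not needed when $\mathcal R(\Omega)<\infty$. Optimizing over $\Omega$ leads to the *Christoffel–Remez constant*

$$\mathcal M_R=\inf\{\kappa_w(\Omega):v>0\text{ on }\Omega,\ \mathcal R(\Omega)\le R\}.$$

### 2.2 Local dimensions

Let $\Omega=D\setminus E$. Choose an orthonormal basis $p_1,\dots,p_n$ of $\mathcal P$ that is also orthogonal on $\Omega$, and put $\lambda_j=\|p_j\|_\Omega^2$. The min-max principle gives

$$N_R(E)=\#\{j:\lambda_j\le R^{-2}\}.\tag{5}$$

In particular, $N_R(E)$ is nondecreasing in $E$, and it vanishes exactly when $\mathcal R(\Omega)<R$.

Now let $p\ne0$ satisfy (3) and set $f=p\mathbb I_E$. Then $f\ne0$ because $R>1$. Projecting $f$ onto $p$ gives

$$\|f-f_n\|^2\le\|f\|^2-\frac{\|f\|^4}{\|p\|^2}=\|f\|^2\,\frac{\|p\|_\Omega^2}{\|p\|^2}.$$

Hence there is a space $W$ of functions vanishing outside $E$ such that

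$$\dim W=N_R(E),\qquad\|f-f_n\|\le\|f\|/R,\quad\forall f\in W.\tag{6}$$

### 2.3 Main example and intuition

Let $D=(-1,1)^d$ and let $\varrho$ be uniform. For $k\in\mathbb N=\{1,2,\dots\}$, let $\phi_k$ be the orthonormal Legendre polynomial of degree $k-1$. It satisfies [2, §2.2.2 and Rem. 5.21]

$$|\phi_k(x)|^2\le\min\left\{2k-1,\ \frac4{\pi\sqrt{1-x^2}}\right\}.\tag{7}$$

For $k\in\mathbb N^d$, let $\phi_k$ be the corresponding tensor product. Let $\Lambda\subset\mathbb N^d$ be a *lower set* of size $n$, meaning that $k\in\Lambda$ and $k'\le k$ componentwise imply $k'\in\Lambda$. We take

$$\mathcal P=\operatorname{span}\{\phi_k:k\in\Lambda\},\qquad\mathrm d\mu(x)\propto\prod_{j=1}^d(1-x_j^2)^\beta\,\mathrm dx,\qquad\beta>-\tfrac12.$$

For $d=1$, these measures are proposed in [1] for costs that blow up at the endpoints. The case $\beta=0$ is plain Monte Carlo sampling.

A polynomial with degrees below $k_1,\dots,k_d$ can concentrate on a corner box with sides of order $k_j^{-2}$. This box has $\mu$-measure of order $(k_1\cdots k_d)^{-2(1+\beta)}$, and it needs a sample. We will see that this requirement determines $\mathcal L_R$.

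## 3 Recovery with arbitrary estimators

### 3.1 The density condition is necessary

**Theorem 2.** *Let $1\le R_0<R$. If some estimator satisfies (1) with factor $R_0$ and tolerance $\delta$, then*

$$m\,\mu(E)\ge\big(1-R_0^2/R^2-\delta\big)N_R(E),\qquad\forall E\subseteq D.$$

*If instead $\|f-\hat f\|\le R_0\|f-f_n\|$ holds for each $f$ with probability at least $1-\epsilon$, then*

$$m\,\mu(E)\ge(1-2\epsilon)\big(1-R_0^2/R^2\big)N_R(E),\qquad\forall E\subseteq D.$$

*Proof.* Assume that $N=N_R(E)\ge1$. Draw $f$ uniformly from the unit sphere of the space $W$ in (6), independently of everything else. Write $f=g+h$, where $h$ is the orthogonal projection of $f$ onto the functions in $W$ that vanish at all sample points. The codimension of this subspace is at most the number of points in $E$. Therefore

$$\mathbb E\|g\|^2\le m\mu(E)/N.$$

Given the points, $f'=g-h$ has the same law as $f$. It also produces the same data, and so the same $\hat f$.

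In the first case, we use $\|f-\hat f\|^2+\|f'-\hat f\|^2\ge2\|h\|^2$. By (1) and (6), this gives $R_0^2/R^2+\delta\ge1-\mathbb E\|g\|^2$.

In the second case, both $f$ and $f'$ lie within $R_0/R$ of $\hat f$ with probability at least $1-2\epsilon$. On that event $\|h\|\le R_0/R$, and so $\|g\|^2\ge1-R_0^2/R^2$. ∎

### 3.2 Dual pairs

To prove a converse, we need a formula for the coefficients of $p\in\mathcal P$ that relies little on the poorly sampled parts of $D$.

An *$R$-dual pair* consists of an orthonormal basis $q_1,\dots,q_n$ of $\mathcal P$ and functions $\psi_1,\dots,\psi_n\in L^2_\varrho(D)$ such that

$$\langle q_j,\psi_i\rangle=\delta_{ij},\qquad\Big\|\sum_ia_i\psi_i\Big\|\le R\|a\|_2,\quad\forall a\in\mathbb C^n.$$

It defines a projection $Qf=\sum_i\langle f,\psi_i\rangle q_i$ onto $\mathcal P$ with $\|Q\|\le R$. A nonzero projection on a Hilbert space satisfies $\|I-Q\|\le\|Q\|$ [20]. Hence

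$$\|f-Qf\|\le R\|f-f_n\|.\tag{8}$$

We first treat a nested family of sets, such as the level sets of a cost function.

**Lemma 1.** *Let $R>1$ and $E_1\supseteq\dots\supseteq E_r$. There is an $R$-dual pair such that $\psi_i=0$ on $E_l$ whenever $i>N_R(E_l)$.*

*Proof.* Consider the Hermitian form $B(g,h)=R^2\langle\Pi g,\Pi h\rangle-\langle g,h\rangle$. Call a subspace *positive* if $B$ is positive definite on it.

Suppose that $U$ and $U'$ are positive and $\dim U<\dim U'$. Then some nonzero $g\in U'$ is $B$-orthogonal to $U$. Since $B(g,g)>0$, we have $g\notin U$, and $U+\mathbb Cg$ is positive. Thus $U$ can be enlarged by an element of $U'$.

Set $E_{r+1}=\emptyset$ and $\Omega_l=D\setminus E_l$. Let $p_j$ and $\lambda_j$ be as in §2.2 for $\Omega_l$. Since $\Pi(p_j\mathbb I_{\Omega_l})=\lambda_jp_j$, the function $g=\sum_ja_jp_j\mathbb I_{\Omega_l}$ satisfies

$$B(g,g)=\sum_j|a_j|^2\lambda_j(R^2\lambda_j-1).$$

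By (5), the functions vanishing on $E_l$ therefore contain a positive subspace of dimension $n-N_R(E_l)$. Enlarging one dimension at a time, we obtain positive subspaces $U_1\subseteq\dots\subseteq U_{r+1}$ such that $\dim U_l=n-N_R(E_l)$ and the elements of $U_l$ vanish on $E_l$.

On $U_{r+1}$ we have $\|g\|\le R\|\Pi g\|$. As $\dim U_{r+1}=n$, the map $\Pi:U_{r+1}\to\mathcal P$ has an inverse $\Psi$ of norm at most $R$. Choose an orthonormal basis of $\mathcal P$ such that $\Pi U_l=\operatorname{span}\{q_i:i>N_R(E_l)\}$ for every $l$, and put $\psi_i=\Psi q_i$. Then $\langle q_j,\psi_i\rangle=\langle q_j,\Pi\psi_i\rangle=\delta_{ij}$, and $\psi_i\in U_l$ for $i>N_R(E_l)$. ∎

The next lemma passes from nested families to all sets at once. It turns a density condition into a pointwise bound.

**Lemma 2.** *Let $R>1$, $2\le h_1\le\dots\le h_n$ and $0<L<\infty$. Suppose that*

$$\sum_{i\le N_R(E)}h_i\le L\mu(E),\qquad\forall E\subseteq D.$$

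*Then there are an $R$-dual pair and numbers $h_i'\in[h_1,h_n]$ such that*

$$\sum_i\mathrm e^{-h_i'}\le\sum_i\mathrm e^{-h_i},\qquad\sum_ih_i'|\psi_i(x)|^2\le R^2Lv(x)\quad\text{for }\varrho\text{-a.e. }x.$$

*Proof.* Fix an orthonormal basis $q$ of $\mathcal P$, written as a column vector. Let $\mathcal X$ be the set of $\psi\in L^2_\varrho(D;\mathbb C^n)$ for which $(q,\psi)$ is an $R$-dual pair. It is closed, bounded and convex, and so weakly compact. If $O$ is unitary, then $(Oq,O\psi)$ is also an $R$-dual pair, and every $R$-dual pair arises in this way.

Let $\mathcal G$ be the set of Hermitian matrices $\Gamma$ with

$$h_n^{-1}I\preceq\Gamma\preceq h_1^{-1}I,\qquad\operatorname{tr}\exp(-\Gamma^{-1})\le\sum_i\mathrm e^{-h_i}.$$

The function $t\mapsto\mathrm e^{-1/t}$ is convex on $(0,1/2]$, and the trace of a convex function of a Hermitian matrix is convex. Hence $\mathcal G$ is convex and compact.

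For a simple function $c\ge0$, define

$$F(\psi,\Gamma;c)=\int_Dc\,\big(\psi^*\Gamma^{-1}\psi-R^2Lv\big)\,\mathrm d\varrho.$$

This is linear in $c$. It is jointly convex in $(\psi,\Gamma)$, since $z^*\Gamma^{-1}z=\sup_y\,(2\operatorname{Re}y^*z-y^*\Gamma y)$. Being also norm continuous, it is weakly lower semicontinuous on $\mathcal X\times\mathcal G$. Under these hypotheses, the minimax theorem [11] gives

$$\min_{\mathcal X\times\mathcal G}\ \sup_cF=\sup_c\ \min_{\mathcal X\times\mathcal G}F.\tag{9}$$

Given $c$, write $c=\sum_lt_l\mathbb I_{E_l}$ with $t_l\ge0$ and nested sets $E_l$. Let $(Oq,O\psi)$ be the pair supplied by Lemma 1, and take $\Gamma=O^*\operatorname{diag}(1/h_i)O\in\mathcal G$. Each function $(O\psi)_i$ has norm at most $R$, so

$$\int_{E_l}\psi^*\Gamma^{-1}\psi\,\mathrm d\varrho=\sum_{i\le N_R(E_l)}h_i\|(O\psi)_i\|_{E_l}^2\le R^2L\mu(E_l).$$

Thus the right-hand side of (9) is at most zero. Consequently, a single $(\psi,\Gamma)$ satisfies $F\le0$ for every $c$. This means that $\psi^*\Gamma^{-1}\psi\le R^2Lv$ almost everywhere. Diagonalizing $\Gamma=O^*\operatorname{diag}(1/h_i')O$, we obtain the required pair $(Oq,O\psi)$. ∎

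### 3.3 The density condition is sufficient

**Theorem 3.** *Let $R>1$ and $0<\eta\le1$.*

*(a) Let $k\in\mathbb N$ and $m\ge k\lceil2R^2\mathcal L_R/\eta\rceil$. Then there is a linear estimator with values in $\mathcal P$ such that*

$$\mathbb E\|f-\hat f\|^2\le(1+\eta)R^2\|f-f_n\|^2+2^{-k}\|f\|^2,\qquad\forall f\in L^2_\varrho(D).$$

*(b) Let $0<\epsilon<1$ and suppose that*

$$m\,\mu(E)\ge48\,(R/\eta)^2\,N_R(E)\log\big(6N_R(E)/\epsilon\big)\tag{10}$$

*for every $E$ with $N_R(E)\ge1$. Then there is a linear estimator with values in $\mathcal P$ that satisfies (2) with factor $(1+\eta)R$.*

Part (a) and Theorem 2 give (4). In part (b), the $i$th coefficient is corrected about $h_i'$ times, with $h_i'$ from Lemma 2. Allowing this number to vary with $i$ is what replaces $\log n$ by $\log N_R(E)$.

*Proof of (a).* Lemma 2, with all $h_i=2$ and $L=2\mathcal L_R$, gives an $R$-dual pair with

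$$\sum_i|\psi_i|^2\le R^2\mathcal L_R\,v.$$

In particular, the $\psi_i$ vanish where $v$ does. Form $k$ disjoint batches $X_1,\dots,X_k$ of $\ell=\lceil2R^2\mathcal L_R/\eta\rceil$ samples each. Set $p_0=0$ and

$$p_j=p_{j-1}+\frac1\ell\sum_{x\in X_j}w(x)\,(f-p_{j-1})(x)\sum_{i=1}^n\overline{\psi_i(x)}\,q_i.$$

Given $p_{j-1}$, the mean of $p_j$ is $p_{j-1}+Q(f-p_{j-1})=Qf$. Its variance, meaning its mean squared distance from this mean, is at most

$$\frac1\ell\int_{\{v>0\}}w\,|f-p_{j-1}|^2\sum_i|\psi_i|^2\,\mathrm d\varrho\le\frac\eta2\|f-p_{j-1}\|^2.$$

Hence $\mathbb E\|f-p_j\|^2\le\|f-Qf\|^2+\frac\eta2\,\mathbb E\|f-p_{j-1}\|^2$. Take $\hat f=p_k$, iterate this bound, and use (8) together with $(1-\eta/2)^{-1}\le1+\eta$. ∎

*Proof of (b).* We divide the argument into four steps.

*Step 1: the dual pair.* Put $\tau=\eta^2/8$ and $h_i=2\log(6i/\epsilon)$. By (10), Lemma 2 applies with $L=\tau m/(3R^2)$. Let $k_i=\lceil h_i'\rceil$, so that $k_i\le\frac32h_i'$. Then

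$$\sum_i\mathrm e^{-k_i}\le\frac{\epsilon^2}{36}\cdot\frac{\pi^2}6\le\frac\epsilon{16},\qquad\sum_ik_i|\psi_i|^2\le\frac{\tau m}2\,v.\tag{11}$$

For $1\le t\le T=\max_ik_i$, define

$$I_t=\{i:k_i\ge t\},\qquad s_t=\sum_{i\in I_t}|\psi_i|^2,$$

and let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\{q_i:i\in I_t\}$. By (11), $\sum_ts_t\le\tau mv/2$.

*Step 2: the batches.* Let $J$ be an independent Poisson variable with mean $m/2$. For the analysis, extend the sample to an infinite i.i.d. sequence. Independently for each $j\le J$, put $x_j$ in batch $X_t$ with probability $2s_t(x_j)/(\tau mv(x_j))$, and discard it with the remaining probability. The batches are then independent Poisson processes with intensities $\tau^{-1}s_t\,\mathrm d\varrho$.

Taking $E=D$ in (10) gives $m\ge48\log(6/\epsilon)$. Therefore

$$\mathbb P(J>m)\le2^{-m}\,\mathbb E\,2^J=2^{-m}\mathrm e^{m/2}\le\epsilon/2.$$

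*Step 3: the iteration.* Set $p_T=0$ and, for $t=T,\dots,1$,

$$p_{t-1}=p_t+\sum_{x\in X_t}\frac\tau{s_t(x)}\,(f-p_t)(x)\sum_{i\in I_t}\overline{\psi_i(x)}\,q_i.$$

This defines a random linear map $Af=p_0$. The sets $I_t$ grow as $t$ decreases, so $\Pi_tp_t=p_t$.

For a Poisson process with intensity $\nu$, a sum $\sum_xH(x)$ has mean $\int H\,\mathrm d\nu$ and variance $\int\|H\|^2\,\mathrm d\nu$. Thus, given $p_t$, the mean of $p_{t-1}$ is $p_t+\Pi_tQ(f-p_t)=\Pi_tQf$, and its variance is at most $\tau\|f-p_t\|^2$. It follows that

$$\mathbb E\|f-p_{t-1}\|^2\le\|f-\Pi_tQf\|^2+\tau\,\mathbb E\|f-p_t\|^2.\tag{12}$$

First take $f=q_i$. The first term on the right of (12) equals one for $t>k_i$ and zero for $t\le k_i$. So the mean squared error is always at most $(1-\tau)^{-1}\le2$, and it contracts in each of the last $k_i$ steps:

$$\mathbb E\|q_i-Aq_i\|^2\le2\tau^{k_i}\le2\mathrm e^{-k_i}.\tag{13}$$

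Next take $f=g$, where $Qg=0$. Then (12) gives $\mathbb E\|g-p_t\|^2\le2\|g\|^2$ for all $t$. Since $p_0$ has conditional mean zero, the variance bound yields

$$\mathbb E\|Ag\|^2\le2\tau\|g\|^2.\tag{14}$$

*Step 4: exactness on $\mathcal P$.* Let $A_0$ be the restriction of $A$ to $\mathcal P$. It is computed without evaluating $f$. Let $\mathcal A$ be the event that $J\le m$ and $\|I-A_0\|\le1/2$. By (11) and (13), the squared Hilbert–Schmidt norm of $I-A_0$ has mean at most $\epsilon/8$. Markov's inequality and Step 2 now give $\mathbb P(\mathcal A)\ge1-\epsilon$.

Set $\hat f=A_0^{-1}Af$ on $\mathcal A$, and $\hat f=0$ otherwise. This uses only the first $m$ samples. With $g=f-Qf$, we have $f-\hat f=g-A_0^{-1}Ag$ and $\|A_0^{-1}\|\le2$ on $\mathcal A$. Hence (14) gives

$$\big(\mathbb E\,\|f-\hat f\|^2\,\mathbb I_{\mathcal A}\big)^{1/2}\le(1+2\sqrt{2\tau})\|g\|=(1+\eta)\|g\|.$$

An application of (8) completes the proof. ∎

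**Remark 1.** The logarithm in (10) is needed in general. Let $\varrho$ be uniform on $D=\{1,\dots,n\}$, let $\mathcal P=\mathbb C^n$ and let $\mu$ be arbitrary. Then $N_R(E)=|E|$, and (2) forces every point of $D$ to be sampled with probability at least $1-\epsilon$.

Suppose that $\epsilon\le1/2$ and $N=|E|\ge4$. At least $N/2$ points of $E$ have mass at most $t=2\mu(E)/N\le1/2$. Occupancy numbers are negatively associated [9], so

$$\mathrm e^{-2\epsilon}\le1-\epsilon\le\big(1-(1-t)^m\big)^{N/2}\le\exp\big(-\tfrac N2\mathrm e^{-2mt}\big).$$

Therefore $m\mu(E)\ge\frac14N\log(N/(4\epsilon))$.

### 3.4 Hilbert spaces of infinite dimension

The same conditions govern the oracle inequality familiar from kernel ridge regression. Let $H$ be a Hilbert space compactly embedded in $L^2_\varrho(D)$, let $\lambda>0$ and set

$$e_\lambda(f)^2=\inf_{h\in H}\big(\|f-h\|^2+\lambda\|h\|_H^2\big).$$

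For $R>1$, let $N_R^\lambda(E)$ be the largest dimension of a space of functions that vanish outside $E$ and satisfy $e_\lambda(f)\le\|f\|/R$.

**Corollary 1.** *Theorem 2 remains true with $e_\lambda(f)$ and $N_R^\lambda$ in place of $\|f-f_n\|$ and $N_R$. Conversely, suppose that*

$$m\mu(E)\ge96R^2N_R^\lambda(E)\log\big(6N_R^\lambda(E)/\epsilon\big)$$

*whenever $N_R^\lambda(E)\ge1$. Then a linear estimator satisfies (2) with factor $4R^2$ and with $e_\lambda(f)$ in place of $\|f-f_n\|$.*

*Proof.* The proof of Theorem 2 uses only (6), which gives the first claim.

Let $\sigma_j$ be the singular values of the embedding and $u_j$ its $L^2_\varrho$-orthonormal singular functions. Then

$$e_\lambda(f)^2=\sum_j\frac\lambda{\lambda+\sigma_j^2}|\langle f,u_j\rangle|^2+\|f^\perp\|^2,$$

where $f^\perp$ is the component of $f$ orthogonal to all $u_j$. Let $\mathcal P$ be spanned by the finitely many $u_j$ with $\lambda/(\lambda+\sigma_j^2)\le1/(2R^2)$. Then

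$$\frac{\|f-f_n\|^2}{2R^2}\le e_\lambda(f)^2\le\|f-f_n\|^2+\frac{\|f\|^2}{2R^2}.$$

If $\mathcal P=\{0\}$, take $\hat f=0$. Otherwise, the upper bound and (6) show that $N_{\sqrt2R}(E)\le N_R^\lambda(E)$. Apply Theorem 3(b) with $\sqrt2R$ and $\eta=1$, and then use the lower bound. ∎

## 4 Recovery with least-squares estimators

### 4.1 The Christoffel–Remez condition is necessary for stability

**Theorem 4.** *Let $R\ge1$ and suppose that $\mathbb P(\alpha_0\ge1/R)\ge1/2$. Then the set*

$$\Omega=\{x:v(x)>0,\ w(x)\mathcal K(x)\le64R^2m\}$$

*satisfies $\mathcal R(\Omega)\le3R$ and $\kappa_w(\Omega)\le512R^4m$. In particular, $m\ge\mathcal M_{3R}/(512R^4)$.*

So whenever least squares is stable, a subdomain as in Theorem 1 exists, up to constants and the logarithm. It can be taken to be a sublevel set of $w\mathcal K$. The proof shows that the samples outside this set can be cancelled by a small perturbation within $\mathcal P$.

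*Proof.* Put $T=64R^2$. Let $Y_i\in\mathcal P$ be defined by $\langle q,Y_i\rangle=\sqrt{w(x_i)/m}\;q(x_i)$ for all $q\in\mathcal P$. Then $\mathbb E|\langle q,Y_i\rangle|^2\le\|q\|^2/m$. Almost surely, $\|Y_i\|^2=w(x_i)\mathcal K(x_i)/m>T$ whenever $x_i\notin\Omega$.

Fix $p\in\mathcal P$ with $\|p\|=1$. Let $Z_i=\langle p,Y_i\rangle Y_i/\|Y_i\|^2$ if $x_i\notin\Omega$, and $Z_i=0$ otherwise. For every unit vector $q\in\mathcal P$,

$$\mathbb E\|Z_i\|^2\le\frac1{Tm},\qquad|\langle\mathbb EZ_i,q\rangle|\le\frac1T\,\mathbb E\big(|\langle p,Y_i\rangle|\,|\langle Y_i,q\rangle|\big)\le\frac1{Tm}.$$

By independence, the sum of any subfamily of the $Z_i$ has mean squared norm at most $T^{-1}+T^{-2}\le2/T$.

Let $Z=\sum_iZ_i$. For each $j$,

$$\langle p-Z,Y_j\rangle=\mathbb I_\Omega(x_j)\langle p,Y_j\rangle-\langle Z-Z_j,Y_j\rangle,$$

and $Z-Z_j$ is independent of $Y_j$. The triangle inequality therefore gives

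$$\big(\mathbb E\|p-Z\|_m^2\big)^{1/2}\le\|p\|_\Omega+\sqrt{2/T}.$$

When $\alpha_0\ge1/R$, we have $1\le R\|p-Z\|_m+\|Z\|$. Taking root mean squares, we obtain

$$\frac1{\sqrt2}\le R\|p\|_\Omega+(R+1)\sqrt{2/T}\le R\|p\|_\Omega+\frac1{2\sqrt2}.$$

Hence $\mathcal R(\Omega)\le2\sqrt2R$. The bound on $\kappa_w(\Omega)$ follows from $\mathcal K_\Omega\le\mathcal R(\Omega)^2\mathcal K$. ∎

### 4.2 Comparison of the two conditions

**Lemma 3.** *For every $R>1$, we have $\frac34\mathcal L_{2R}\le\mathcal M_R\le2R^2n\,\mathcal L_R$.*

*Proof.* Let $v>0$ on $\Omega$ and $\mathcal R(\Omega)\le R$. Let $V$ satisfy (3) with $2R$ in place of $R$. For $p\in V$ we have $\|p\|_{D\setminus E}\le\frac12\|p\|_\Omega$, and so $\|p\|_{E\cap\Omega}^2\ge\frac34\|p\|_\Omega^2$. Summing over a basis of $V$ that is orthonormal on $\Omega$ gives

$$\tfrac34\dim V\le\int_{E\cap\Omega}\mathcal K_\Omega\,\mathrm d\varrho\le\kappa_w(\Omega)\,\mu(E).$$

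For the second inequality, assume that $\mathcal L_R<\infty$ and let $\Omega=\{v>0,\ w\mathcal K\le2n\mathcal L_R\}$. Markov's inequality gives $\mu(D\setminus\Omega)\le1/(2\mathcal L_R)$, and so $N_R(D\setminus\Omega)=0$. Thus $\mathcal R(\Omega)<R$ and $\kappa_w(\Omega)\le2R^2n\mathcal L_R$. ∎

By Theorem 1, least squares therefore needs at most order $n\log n$ times $\mathcal L_R$ samples. We now show that it can lose a factor of order $n$, and that no choice of weights prevents this.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For every $R_0\ge1$ and $n\ge3$, there are $D$, $\varrho$, $\mu$, an $n$-dimensional space $\mathcal P$ and a function $f$ such that:*

*(a) For every $0<\epsilon<1$, a linear estimator satisfies (2) with factor $6$ whenever $m\ge Cn\log(n)\log(6/\epsilon)$.*

*(b) With probability at least $1-CR_0^5\sqrt{m/(n^2\log n)}$, the following holds simultaneously for all weights $W_1,\dots,W_m\ge0$. If $\sum_jW_j|f(x_j)-p(x_j)|^2$ has a unique minimizer $\hat f\in\mathcal P$, then*

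$$\|f-\hat f\|>R_0\|f\|\ge R_0\|f-f_n\|.$$

In the example, only one direction of $\mathcal P$ has to be learned from the rarely sampled part of $D$. Least squares can fit the few samples there by small movements in the other directions, and so it learns almost nothing from them.

*Proof.* Let $D$ be the disjoint union of $\{1,\dots,n\}$, with the uniform measure $\nu$, and $\mathbb R^n$, with the standard Gaussian measure $\gamma$. Put

$$\varrho=\tfrac12\nu+\tfrac12\gamma,\qquad\mu=(1-\theta)\nu+\theta\gamma,\qquad\theta=\frac1{n\log n}.$$

Let $M=4R_0$ and $a^\circ=n^{-1/2}(1,\dots,1)$, and write $a\cdot\xi=\sum_ia_i\xi_i$. The space $\mathcal P$ consists of the functions

$$p_a(i)=\sqrt n\,a_i,\qquad p_a(\xi)=a\cdot(\xi+Ma^\circ),\qquad a\in\mathbb C^n.$$

They satisfy

$$\|p_a\|^2=\|a\|_2^2+\tfrac12M^2|a\cdot a^\circ|^2.\tag{15}$$

*Part (a).* Suppose that $E$ contains exactly $k$ of the points $1,\dots,n$. If $a$ vanishes at these points and $a\cdot a^\circ=0$, then $\|p_a\|_{D\setminus E}^2\ge\frac12\|p_a\|^2$. These are at most $k+1$ linear conditions, so $N_3(E)\le k+1$. For $k\ge1$, this gives $N_3(E)\le2k\le4n\mu(E)$.

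Now let $k=0$ and $\gamma(E)\le1/2$. Put $A=\|a\|_2/\sqrt2$ and $B=\|p_a\|_{\mathbb R^n\setminus E}$, so that $\|p_a\|_{D\setminus E}^2=A^2+B^2$. The triangle inequality on $\mathbb R^n\setminus E$ gives $\frac12M|a\cdot a^\circ|\le A+B$. By (15),

$$\|p_a\|^2\le2A^2+2(A+B)^2\le6(A^2+B^2),$$

and so $N_3(E)=0$. Thus, when $k=0$, either $N_3(E)=0$, or $N_3(E)=1$ and $\mu(E)\ge\theta/2$. In all cases, (10) holds with $R=3$ and $\eta=1$ for the stated $m$.

*Part (b).* Let $f=1$ on $\{1,\dots,n\}$ and $f=0$ on $\mathbb R^n$, so that $\|f\|=1/\sqrt2$. Let $\xi_1,\dots,\xi_r$ be the sample points in $\mathbb R^n$. Any weighted objective has the form

$$\sum_{i=1}^n\omega_i|a_i^\circ-a_i|^2+\sum_{l=1}^r\omega_l'\,|a\cdot(\xi_l+Ma^\circ)|^2,\qquad\omega_i,\omega_l'\ge0.$$

Suppose that it has a unique minimizer $a$, necessarily real, and that $\|f-p_a\|\le R_0\|f\|$. We derive from this an inequality that does not involve the weights.

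We have $\|p_a\|\le\sqrt2R_0$. By (15), the vector $z=a^\circ-a$ satisfies $z\cdot a^\circ\ge1/2$ and $\|z\|_2\le3R_0$. Let $S=\{i:|z_i|\ge1/(4\sqrt n)\}$. Then $\frac12\le\frac14+3R_0\sqrt{|S|/n}$, and so

$$|S|\ge\sigma n,\qquad\sigma=(12R_0)^{-2}.$$

The normal equations read

$$\omega_iz_i=u_i,\qquad u=\sum_ly_l(\xi_l+Ma^\circ),\qquad y_l=\omega_l'\;a\cdot(\xi_l+Ma^\circ).$$

They show that $u_iz_i\ge0$ for all $i$ and that $u\cdot a\ge0$. Hence $\sum_i|u_iz_i|=u\cdot z\le u\cdot a^\circ$, which gives

$$\sum_{i\in S}|u_i|\le4\sum_{i=1}^nu_i.\tag{16}$$

Let $g_i=(\xi_{1,i},\dots,\xi_{r,i})$. Given $r$, these are independent standard Gaussian vectors in $\mathbb R^r$. Put $\varphi(t)=(\sigma-|t|)_+$, and let $\bar\varphi\le\sigma^2/2$ be its mean under the standard normal law. Define

$$\Delta=\sup_{\|y\|_2=1}\Big|\sum_{i=1}^n\big(\varphi(g_i\cdot y)-\bar\varphi\big)\Big|,$$

with $\Delta=0$ if $r=0$. We claim that

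$$\frac{\sigma^2n}2\le\Delta+4\Big\|\sum_ig_i\Big\|_2+5M\sqrt{nr}.\tag{17}$$

If $u=0$, then $\omega_i=0$ for all $i\in S$. Uniqueness of the minimizer then forces $r\ge|S|\ge\sigma n$, and (17) follows. If $u\ne0$, rescale $u$ and $y$ in (16) so that $\|y\|_2=1$. Then $|u_i-g_i\cdot y|\le M\sqrt{r/n}$, while

$$\sum_{i\in S}|g_i\cdot y|\ge\sigma|S|-\sum_{i=1}^n\varphi(g_i\cdot y)\ge\frac{\sigma^2n}2-\Delta.$$

Together with (16), these bounds give (17).

Since $\varphi$ is 1-Lipschitz, symmetrization and contraction [16, Lem. 6.3 and Thm. 4.12] give

$$\mathbb E(\Delta\mid r)\le4\,\mathbb E\Big(\Big\|\sum_ig_i\Big\|_2\ \Big|\ r\Big)\le4\sqrt{nr}.$$

As $\mathbb Er=m\theta$, the right-hand side of (17) has mean at most $28R_0\sqrt{nm\theta}$. By Markov's inequality, (17) has probability at most $56R_0\sigma^{-2}\sqrt{m\theta/n}$. This is the stated bound. ∎

**Remark 2.** The map $f\mapsto\sqrt w\,f$ carries this example isometrically into $L^2_\mu(D)$ and preserves the class of weighted least-squares estimators. The separation therefore also occurs when $\mu=\varrho$.

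## 5 Recovery using polynomial estimators

We return to the example of §2.3. The relevant quantity is the size of the largest box contained in $\Lambda$,

$$b=\max_{k\in\Lambda}k_1k_2\cdots k_d.$$

**Theorem 6.** *Consider the main example and let $R>1$. Then*

$$\mathcal L_R\asymp b^{2(1+\beta)}.$$

*Moreover, for $0<\eta\le1$ and $0<\epsilon<1$, condition (10) holds whenever*

$$m\ge C\eta^{-2}\,b^{2(1+\beta)}\log\frac{6n}{b\epsilon}.$$

*Here $C$ and the implied constants depend only on $d$, $\beta$ and $R$.*

*Proof.* Put $\chi=2(1+\beta)>1$.

*Lower bound.* Choose $k\in\Lambda$ with $\prod_jk_j=b$. Let $z_j$ be the largest zero of the Legendre polynomial of degree $k_j$. Divide this polynomial by $x-z_j$ and normalize it to obtain $p_j$. Gaussian quadrature and Bruns' inequality $\arccos z_j<\pi/(k_j+\frac12)$ [19, Thm. 6.21.2] give

$$\frac12\int_{-1}^1(1-x)|p_j(x)|^2\,\mathrm dx=1-z_j\le\frac5{k_j^2}.$$

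Since $\Lambda$ is lower, $p=p_1\otimes\dots\otimes p_d\in\mathcal P$. Let

$$E=\{x\in D:1-x_j\le5dR^2/k_j^2\text{ for all }j\}.$$

Markov's inequality gives $\|p\|_{D\setminus E}^2\le R^{-2}$. Thus $N_R(E)\ge1$, whereas $\mu(E)\lesssim b^{-\chi}$.

*Truncation.* Put $s_j=\sqrt{1-x_j^2}$ and $s=\prod_js_j$, so that $w\asymp s^{2-\chi}$. For $0<\vartheta\le1$, define

$$\tilde\phi_k=\phi_k\prod_j\mathbb I_{\{k_js_j\ge\vartheta\}},\qquad\tilde{\mathcal K}=\sum_{k\in\Lambda}|\tilde\phi_k|^2.$$

Given $p=\sum_ka_k\phi_k$, write $\tilde p=\sum_ka_k\tilde\phi_k$. When $d=1$, the Cauchy–Schwarz inequality and (7) give

$$|p-\tilde p|^2\le\frac\vartheta s\sum_{k<\vartheta/s}2k|a_k|^2.$$

Since $\int_{\{s<\vartheta/k\}}s^{-1}\,\mathrm d\varrho=\arcsin(\vartheta/k)\le\pi\vartheta/(2k)$, we obtain $\|p-\tilde p\|\le2\vartheta\|p\|$. For general $d$, taking tensor products of these operators gives

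$$\|p-\tilde p\|\le\big((1+2\vartheta)^d-1\big)\|p\|.$$

Fix $\vartheta$ so that this factor is at most $\zeta=\frac12\sqrt{1-R^{-2}}$. Let $E$ be any set with $N=N_R(E)\ge1$, and let $V$ be an $N$-dimensional space satisfying (3). Every $p\in V$ has $\|p\|_E\ge2\zeta\|p\|$, and so $\|\tilde p\|_E\ge\zeta\|p\|$. Summing over an orthonormal basis of $V$ and using Bessel's inequality, we find that

$$\zeta^2N\le\int_E\tilde{\mathcal K}\,\mathrm d\varrho=\int_Ew\tilde{\mathcal K}\,\mathrm d\mu.\tag{18}$$

*Upper bound.* Let $t>1$. The number of $k\in\Lambda$ with $k_js_j\ge\vartheta$ for all $j$ is at most

$$b^t\prod_j\ \sum_{k_j\ge\vartheta/s_j}k_j^{-t}\lesssim_tb^ts^{t-1}.$$

By (7), it follows that

$$w\tilde{\mathcal K}\lesssim_tb^\chi(bs)^{t-\chi}.\tag{19}$$

Taking $t=\chi$ and using (18) gives $N\lesssim b^\chi\mu(E)$. This proves the estimate for $\mathcal L_R$.

*The logarithm.* Let $y>0$. On the set $\{bs<y\}$, we insert the factor $(y/(bs))^2\ge1$ and use (7) to get

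$$\int_{\{bs<y\}}\tilde{\mathcal K}\,\mathrm d\varrho\lesssim\frac{y^2}{b^2}\sum_{k\in\Lambda}\prod_j\int_{\{s_j\ge\vartheta/k_j\}}s_j^{-3}\,\mathrm dx_j\lesssim\frac{y^2}{b^2}\sum_{k\in\Lambda}\prod_jk_j\le\frac{y^2n}b.$$

On the complement, we use (19) with $t=(1+\chi)/2$. By (18), there is a constant $C_1$ such that

$$N\le C_1\Big(\frac{y^2n}b+b^\chi y^{-(\chi-1)/2}\mu(E)\Big).$$

Choose $y^2=Nb/(2C_1n)$. Combined with the previous step, this gives

$$b^\chi\mu(E)\gtrsim N\max\{1,Nb/n\}^{(\chi-1)/4}.$$

Finally, $n\ge b$, and so

$$\log\frac{6N}\epsilon=\log\frac{6n}{b\epsilon}+\log\frac{Nb}n\lesssim\max\{1,Nb/n\}^{(\chi-1)/4}\log\frac{6n}{b\epsilon}.$$

The last two displays imply (10). ∎

Fix $d$, $\beta$, a factor greater than one and $0<\delta<1$. By (4), the least number of samples for (1) has exact order $b^{2(1+\beta)}$. The same is then true of the expected cost, for any fixed positive $\mu$-integrable cost function.

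For (2), with $\epsilon$ fixed, the upper and lower bounds differ by a factor of order $\log(6n/b)$. Since $n\le b(1+\log b)^{d-1}$, this is $O(\log\log n)$ for all lower sets. It is bounded for tensor-product and total-degree spaces, where $n\le d^db$.

**Remark 3.** For $d=1$ we have $b=n$. With the same measures, [1, Thm. 3] gives least squares a cost of order $n^{2(1+\beta)}\log n$ and an error factor of order $n$. The estimator of Theorem 3 attains any fixed factor greater than one at cost $O(n^{2(1+\beta)})$, and no estimator attains a smaller order.

For Monte Carlo sampling ($\beta=0$) on the hyperbolic cross $\{k:\prod_jk_j\le b\}$, we have $\sup\mathcal K\asymp b^2\log^{d-1}b$. The usual condition [5, 6] therefore asks for order $b^2\log^db$ samples. Theorem 6 shows that order $b^2\log\log b$ suffice for (2), and that order $b^2$ are necessary.

## 6 Conclusions and open problems

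For an arbitrary space and a known sampling measure, quasi-best recovery is governed by the ratio between the local dimension of a set and its sampling probability. The stability of weighted least squares is governed by the Christoffel–Remez condition of [1]. These two thresholds can be a factor of order $n$ apart.

Several questions remain open. For the guarantee (2), our necessary and sufficient conditions differ by a local logarithm. Remark 1 shows that it is sometimes needed, but we do not know exactly when. The constants in the two conditions also separate as $R\to\infty$ or $\eta\to0$. The dual pair in Lemma 2 solves a convex feasibility problem, which is finite-dimensional when $D$ is finite, but we have not studied how to compute it efficiently. Finally, Theorem 3 concerns a function fixed before the points are drawn. It does not cover noise chosen with knowledge of the points, and the best possible sample complexity in that setting is still to be determined.
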